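# The Worst-Case Integrality Gap of a Two-Sided System with Primitive Rows Is 1, 2 or Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an integer matrix $A$ that includes rows for bounds on the variables and whose rows have greatest common divisor 1. Consider all feasible integer programs with constraints $b\le Ax\le c$, integer right-hand sides, nonnegative variables and nonnegative costs. We prove that the worst ratio between the integer and the fractional minimum is 1, 2 or infinite. It is finite exactly when the integer components of a fractional optimum can always be retained in an integer optimum. It is also finite exactly when, for every nonseparable set of linearly independent rows, the nonzero maximal minors are all $\pm1$ or all $\pm2$. In that case a 2-approximation is found in polynomial time. We also characterize the larger class of matrices for which such a system has an integer solution whenever the affine hull of its real solutions contains an integer point. This class contains every matrix of full column rank whose nonseparable subdeterminants are at most 2 in absolute value. On this class feasibility is decided in polynomial time, and a feasible program has an integer optimum that differs from a given optimal vertex by at most 1 in each constraint.

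## 1. Introduction

The integer programs studied in this paper have the form

$$\begin{aligned}&\text{Minimize}&& wx\\ &\text{subject to}&& b\le Ax\le c\\ &&& x\in\mathbb Z^n .\end{aligned}\tag{IP}$$

Here $A$ is an integer matrix of rank $n$, the vector $w$ is integer, and the entries of $b$ and $c$ are integer or infinite. Each row may thus be used in either direction, as an equation, or not at all. Bounds on the variables are expressed by rows of the identity matrix $I$. We call the feasible region of the linear programming relaxation an *$A$-polyhedron*.

Hochbaum, Megiddo, Naor and Tamir [9] call a system *generalized 2-SAT* if its coefficients are $0,\pm1$ and each inequality has at most two variables. The relaxation of such a system has half-integral vertices. When the variables and costs are nonnegative and an integer solution exists, an optimal vertex can be rounded to an integer solution of at most twice its cost. In the binary case they also extend the theorem of Nemhauser and Trotter [14] on vertex cover: the integer components of a half-integral optimum may be fixed.

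Half-integrality is explained in [9, Lemma 6.1] by a property of determinants. Call a set of rows, or a matrix, *nonseparable* if the rows cannot be split into two nonempty parts with disjoint supports. The lemma says that all nonseparable square submatrices of a generalized 2-SAT matrix have determinant at most 2 in absolute value. Feasibility, rounding and fixing, on the other hand, are proved by inspecting inequalities in two variables. We ask how much of this theory follows from the determinants alone, and exactly which matrices admit it.

Suppose that $A$ contains $I$. Define the *gap* $\gamma(A)$ as the least $\gamma\ge1$ such that

$$\min\{wx \mid x\in P\cap\mathbb Z^n\}\ \le\ \gamma\cdot\min\{wx\mid x\in P\}$$

for all $w\ge0$ and all $A$-polyhedra $P\subseteq\mathbb R^n_+$ that contain an integer point. Put $\gamma(A)=\infty$ if there is no such number. Call $A$ *persistent* if, for every feasible (IP) and every optimum $x^*$ of its relaxation, some optimum of (IP) agrees with $x^*$ in all integer components of $x^*$. A row is *primitive* if its entries have greatest common divisor 1. Any constraint can be made primitive by dividing it and rounding its right-hand sides.

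Our main result, Theorem 6.4, concerns matrices that contain $I$ and have primitive rows. Their gap is 1, 2 or $\infty$. Finiteness of the gap is equivalent to persistency, and both are equivalent to the following condition.

> **(N)** For every nonseparable set of linearly independent rows, the nonzero maximal minors are either all $\pm1$ or all $\pm2$.

Gap 1 is total unimodularity, as in the theorem of Hoffman and Kruskal [10]. Any finite gap, however large the assumed bound, forces half-integrality, the fixing of variables, the factor 2, and the conclusion of [9, Lemma 6.1]. It also yields a polynomial 2-approximation algorithm. Matrices satisfying (N) may have arbitrarily many nonzeros per row and arbitrarily large subdeterminants.

The closest earlier work on persistency is that of Kimura and Nakayama [12]. They prove that any optimum of the relaxation of a feasible generalized 2-SAT program can be rounded to an integer optimum. They show by examples that this fails if inequalities with three variables, or with a coefficient 2, are added to that class, and they ask for other classes with the property. Theorem 6.4 determines all such matrices in the two-sided setting with primitive rows. Condition (N) strengthens the *total equimodularity* of Chervet, Grappe and Robert [3], which characterizes box-total dual integrality but does not imply persistency. Matrices with half-integral basic solutions were studied by Appa and Kotnyek [1].

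The determinant bound of [9] is weaker than (N) and does not by itself bound the gap. For example, the minimum of $x_2$ subject to $2x_1-x_2=1$ and $x\ge0$ is 0 over the reals and 1 over the integers. The bound does, however, imply two other properties.

- An $A$-polyhedron contains an integer point whenever its affine hull does.
- If (IP) is feasible and $v$ is an optimal vertex, then some integer optimum $z$ satisfies $\|A(z-v)\|_\infty\le1$.

Theorem 4.2 shows that these two properties are equivalent, and characterizes them by conditions on subspaces of dimension one and two. We call the matrices that have them *tame*. For tame matrices feasibility is decided in polynomial time. For tame matrices containing $I$, an integer optimum whose value exceeds that of an optimal vertex by at most $k$ is found in time $4^k$ times a polynomial.

These results unite two lines of work. Veselov and Chirkov [16] obtained the corresponding feasibility and rounding theorems for *bimodular* matrices, whose $n\times n$ minors are at most 2 in absolute value. Artmann, Weismantel and Zenklusen [2] later showed that bimodular programs can be optimized in polynomial time. Feasibility of generalized 2-SAT is decided by graph algorithms [9, 13], although its subdeterminants can be exponential in $n$. Both classes are tame, and so are Hochbaum's systems with a private third variable in each inequality [8] when the coefficients are $\pm1$. For comparison, the general proximity theorem of Cook, Gerards, Schrijver and Tardos [6] bounds $\|z-v\|_\infty$ by $n$ times the largest subdeterminant.

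Section 2 defines tame matrices and shows that they reduce to generalized 2-SAT on certain subspaces. Section 3 gives the feasibility algorithm, and Section 4 the rounding theorem and the characterization of tameness. Section 5 derives the consequences of the determinant conditions. Section 6 proves the converse and the main theorem. Section 7 treats exact optimization.

## 2. The reduction to two variables per inequality on a flat

Since constraints are two-sided, we regard the negative of a row as a row. Faces, intersections, negatives and integer translates of $A$-polyhedra are again $A$-polyhedra.

A *flat* is a subspace of the form $\{x\mid ax=0 \text{ for all } a\in E\}$, where $E$ is a set of rows. The words *line* and *plane* always mean flats of dimension 1 and 2. A *generator* of a line is a primitive integer vector on it. Rows are *independent on* a flat $V$ if their restrictions to $V$ are linearly independent. A row $a$ is *even on* $V$ if $ax$ is even for all $x\in V\cap\mathbb Z^n$.

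If $d$ rows are independent on $V$, then they remain independent on some $d$-dimensional flat inside $V$. Indeed, $A$ has rank $n$, so further rows complete them to a basis of the dual of $V$. Setting these further rows to zero gives the flat.

We call $A$ **tame** if it satisfies the following two conditions.

> **(T1)** $|ag|\le2$ for every row $a$ and every generator $g$ of a line.
>
> **(T2)** No plane has three rows that are even and pairwise independent on it.

**Lemma 2.1.** *Suppose that $A$ satisfies* (T1).

(i) *If a row $a$ does not vanish on a flat $V$, then $a(V\cap\mathbb Z^n)$ is $\mathbb Z$ or $2\mathbb Z$.*

(ii) *Every vertex of an $A$-polyhedron is half-integral.*

(iii) *Let $a_1,\dots,a_d$ be even and independent on a flat $V$ of dimension $d$. Then the lattice $V\cap\mathbb Z^n$ has a basis $g_1,\dots,g_d$ of line generators with $a_ig_i=2$ and $a_ig_l=0$ for $l\ne i$.*

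*Proof:* (i) The row $a$ is nonzero on some line in $V$, and takes the value $\pm1$ or $\pm2$ at its generator.

(ii) A vertex equals $B^{-1}\beta$, where $B$ consists of $n$ independent rows and $\beta$ is integer. The column of $B^{-1}$ belonging to a row $a$ is $g/(ag)$, where $g$ generates the line defined by the other rows of $B$.

(iii) Let $g_i$ generate the line in $V$ on which all $a_l$ with $l\ne i$ vanish. Then $a_ig_i$ is even and nonzero, so it equals 2 for a suitable sign of $g_i$. Each $x\in V$ equals $\sum_i\frac12(a_ix)g_i$, and the coefficients are integer when $x$ is. ∎

We call a basis as in (iii) a *frame*. Every subset of a frame spans a flat. The next lemma shows that in the coordinates $x=\sum_i y_ig_i$, each nonzero row of a tame matrix is $\pm y_i$, $\pm2y_i$ or $\pm y_i\pm y_l$.

**Lemma 2.2.** *If $A$ is tame and $g_1,\dots,g_d$ is a frame, then $\sum_i|ag_i|\le2$ for every row $a$.*

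*Proof:* Put $\alpha_i=ag_i$. By (T1), $|\alpha_i|\le2$. If the sum is at least 3, then after renumbering one of three cases occurs.

If $|\alpha_1|=|\alpha_2|=2$, then $a,a_1,a_2$ violate (T2) on the plane spanned by $g_1,g_2$.

If $|\alpha_1|=2$ and $|\alpha_2|=1$, then the line $ax=0$ in that plane has generator $\alpha_2g_1-\alpha_1g_2$. The row $a_2$ takes the value $\pm4$ there, contrary to (T1).

If $|\alpha_1|=|\alpha_2|=|\alpha_3|=1$, then $ax=0$ defines a plane in the span of $g_1,g_2,g_3$. On this plane $a_1,a_2,a_3$ violate (T2). ∎

In particular, a row that is even and nonzero on the span of a frame is $\pm2y_i$ for some $i$.

## 3. A polynomial feasibility algorithm for tame matrices

The algorithm descends through faces whose affine hulls contain integer points. When it can descend no further, the current face turns out to be a box, apart from its lineality space.

**Theorem 3.1.** *Let $A$ be tame. A nonempty $A$-polyhedron $P$ contains an integer point if and only if its affine hull does. In polynomial time one can find such a point or establish that there is none.*

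*Proof:* Suppose that the affine hull $V$ of $P$ contains an integer point. We use induction on the dimension. After an integer translation $0\in V$, so $V$ is a flat. If $P$ has no facets, then $P=V$ and we are done. If the affine hull of some facet contains an integer point, induction applies.

In the remaining case write
$$P=\{x\in V\mid a_kx\ge\beta_k,\ k=1,\dots,q\},$$
with one inequality for each facet. No integer point of $V$ satisfies $a_kx=\beta_k$. By Lemma 2.1(i), every $a_k$ is even on $V$ and every $\beta_k$ is odd.

Let $a_1,\dots,a_d$ be a maximal subset of these rows that is independent on $V$. Choose a flat $W\subseteq V$ of dimension $d$ on which they remain independent. Then $V$ is the direct sum of $W$ and the common kernel in $V$ of all the $a_k$. Hence $P\cap W$ has dimension $d$, and no $a_k$ vanishes on $W$.

In the coordinates of the frame of $W$ belonging to $a_1,\dots,a_d$, Lemma 2.2 shows that each inequality reads $\pm2y_i\ge\beta_k$. Thus $P\cap W$ is a product of intervals of positive length whose finite endpoints lie in $\frac12+\mathbb Z$. Each of these intervals contains an integer, which gives an integer point of $P$.

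The proof is constructive. Affine hulls and facets are found by linear programming, and integer points of affine subspaces by the Hermite normal form [15]. There are at most $n$ descents. Every face visited is described by turning some of the original inequalities into equations, so all numbers have polynomial size. The last step requires only linear algebra. ∎

## 4. Rounding a vertex

For a vertex $v$ of an $A$-polyhedron $P$, let $C(v)$ be the polyhedron defined by the inequalities of $P$ that are tight at $v$.

**Lemma 4.1.** *Let $A$ be tame, let $v$ be a vertex minimizing $wx$ over an $A$-polyhedron $P$, and let $z_0$ be an integer point of $C(v)$. Then $P$ contains an integer point*
$$z=v+\tfrac12(g_1+\dots+g_d)$$
*with $wz\le wz_0$, where $g_1,\dots,g_d$ is a frame, possibly empty. Moreover, $\|A(z-v)\|_\infty\le1$.*

*Proof:* Write the inequalities tight at $v$ as $ax\ge\beta_a$ for $a\in T$. The rows in $T$ have rank $n$. Among the integer points $z\in C(v)$ with $az\le az_0$ for all $a\in T$, choose one that minimizes $\sum_{a\in T}az$. The point $v+z_0-z$ lies in $C(v)$, and $v$ minimizes $wx$ over $C(v)$. Therefore $wz\le wz_0$.

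Translate so that $z=0$. By the choice of $z$, the origin is the only integer point of the $A$-polyhedron
$$Q=\{x\mid \beta_a\le ax\le0\ \text{ for all } a\in T\}.$$
If $v=0$ there is nothing more to prove. Otherwise, the point $v/2$ shows that the affine hull of $Q$ is the flat $V$ defined by the rows $a\in T$ with $\beta_a=0$. Let $d=\dim V$ and $C=C(v)\cap V$. Then $C$ is the cone of $Q$ at its vertex $v$, and $Q=C\cap(v-C)$.

A facet of $Q$ through $v$ is given by $ax=\beta_a$ with $\beta_a<0$. It misses the origin, so it has no integer point. By Theorem 3.1 its affine hull has none either. Hence $a$ is even on $V$ and $\beta_a$ is odd.

Choose $d$ of these facet rows that are independent on $V$, and pass to the coordinates $y$ of their frame. Let $\eta$ be the coordinate vector of $v$. Each $\eta_i$ is a negative odd multiple of $\frac12$. By Lemma 2.2, every facet through $v$ has the form $y_i=\eta_i$. Consequently
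$$C=\{y\ge\eta\},\qquad Q=\{\eta\le y\le0\}.$$
Since $-g_i\notin Q$, every $\eta_i$ equals $-\frac12$. This is the stated formula for $z$, and Lemma 2.2 gives $|a(z-v)|\le1$ for all rows $a$.

Finally, let $ax\ge\beta$ be an inequality of $P$ that is not tight at $v$. Then $az\ge av-1>\beta-1$, so $az\ge\beta$ by integrality. Thus $z\in P$. ∎

The conclusions of Theorem 3.1 and Lemma 4.1 hold for no other matrices.

**Theorem 4.2.** *For an integer matrix $A$ of rank $n$ the following are equivalent.*

(i) *$A$ is tame.*

(ii) *Every $A$-polyhedron whose affine hull contains an integer point contains one itself.*

(iii) *Every $A$-polyhedron that meets both $\frac12\mathbb Z^n$ and $\frac13\mathbb Z^n$ meets $\mathbb Z^n$.*

(iv) *Whenever* (IP) *is feasible and $v$ is an optimal vertex of its relaxation,* (IP) *has an optimum $z$ with $\|A(z-v)\|_\infty\le1$.*

*Proof:* Theorem 3.1 shows that (i) implies (ii). If $2p$ and $3q$ are integer, then $3q-2p$ is an integer affine combination of $p$ and $q$. So (ii) implies (iii). Lemma 4.1 shows that (i) implies (iv), because only finitely many integer points satisfy $\|A(z-v)\|_\infty\le1$. It remains to refute (iii) and (iv) when $A$ is not tame.

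Suppose that (T1) fails, with $ag=m\ge3$. The segment $\{sg\mid 1\le ms\le m-1\}$ contains $g/2$ and $g/3$ but no integer point. On the ray $\{sg\mid ms\ge1\}$, the minimum of $ax$ is 1 over the reals and $m$ over the integers.

Suppose that (T1) holds and (T2) fails. By Lemma 2.1(iii), two of the three rows are $2y_1$ and $2y_2$ in the coordinates of a frame. The coefficients of the third are even, nonzero, and at most 2 in absolute value. After sign changes it is $2y_1+2y_2$. The triangle
$$2y_1\ge1,\qquad 2y_2\ge1,\qquad 2y_1+2y_2\le3$$
contains $(\frac12,\frac12)$ and $(\frac23,\frac23)$ but no integer point. Subject to the first two inequalities alone, the minimum of the third row is 2 over the reals and 4 over the integers. ∎

## 5. Nonseparable subdeterminants and approximate solutions

After permuting rows and columns, a nonsingular matrix is block diagonal with square nonseparable *blocks*. A bound on the determinants of these blocks yields the following strengthening of (T2).

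> **(D)** If $a_1,a_2$ are even and independent on a plane $V$, then the lines $V\cap\{a_1x=0\}$ and $V\cap\{a_2x=0\}$ have disjoint supports.

Condition (D) implies (T2), since a plane cannot contain three nonzero vectors with pairwise disjoint supports.

**Lemma 5.1.** *Suppose that every block of every nonsingular $n\times n$ submatrix of $A$ has determinant $\pm1$ or $\pm2$. Then $A$ satisfies* (T1) *and* (D), *and so is tame. In particular, this holds if $A$ is bimodular, or if all its nonseparable subdeterminants are at most 2 in absolute value.*

*Proof:* Let $g$ generate a line and let $ag\ne0$. Form $B$ from $a$ and $n-1$ rows defining the line. Let $h$ be the column of $B^{-1}$ belonging to $a$, and let $\delta$ be the determinant of the block containing $a$. Then $\delta h$ is an integer point of the line and $a(\delta h)=\delta$. So $ag$ divides $\delta$, which proves (T1).

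For (D), form $B$ from $a_1,a_2$ and $n-2$ rows defining $V$. The columns $h_1,h_2$ of $B^{-1}$ belonging to $a_1,a_2$ span the two lines in question. None of $h_1$, $h_2$, $h_1\pm h_2$ is integer, since each gives $a_1$ or $a_2$ an odd value.

If $a_1$ and $a_2$ belonged to the same block $B_1$, of order $k$, then $0,h_1,h_2,h_1+h_2$ would be four distinct elements of the group $B_1^{-1}\mathbb Z^k/\mathbb Z^k$. But this group has order $|\det B_1|\le2$. Hence $h_1$ and $h_2$ are supported in different blocks. ∎

By [9, Lemma 6.1], generalized 2-SAT matrices containing $I$ are therefore tame. So are the matrices consisting of $I$ and rows $\pm x_i\pm x_j+s_e$, where each $s_e$ occurs in only one such row. To see this, project out the variables $s_e$. The result is a generalized 2-SAT system with integer right-hand sides, and each of its integer solutions lifts to an integer solution. Thus Theorem 4.2(ii) holds.

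Under the stronger condition (N), Lemma 4.1 changes each variable by at most $\frac12$.

**Theorem 5.2.** *Suppose that $A$ contains $I$ and satisfies* (N).

(i) *$A$ is tame, and all vertices of $A$-polyhedra are half-integral.*

(ii) *If* (IP) *is feasible and $x^*$ is any optimum of its relaxation, then* (IP) *has an optimum $z$ with $\lfloor x^*\rfloor\le z\le\lceil x^*\rceil$.*

(iii) *Let $w\ge0$ and let $P\subseteq\mathbb R^n_+$ be an $A$-polyhedron. In polynomial time one can either establish that $P$ has no integer point, or find one of cost at most $2\min\{wx\mid x\in P\}$.*

*Proof:* (i) The rows of a block are independent and nonseparable, so Lemmas 5.1 and 2.1(ii) apply. Note that (D) holds as well.

(ii) We first show that every line generator $g$ has entries $0,\pm1$. Let $J$ be its support. We may assume $|J|\ge2$. There are $|J|-1$ rows whose restriction to $J$ has kernel spanned by $g$. These rows are nonseparable, for otherwise the restriction of $g$ to the support of one part would be a second kernel vector. By Cramer's rule, their maximal minors on $J$ are proportional, up to sign, to the entries of $g$. By (N), these entries have equal absolute values.

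By (D), the members of a frame have pairwise disjoint supports. The point $z$ in Lemma 4.1 therefore satisfies $\|z-v\|_\infty\le\frac12$.

Now let $P$ be the feasible region of the relaxation, and let $z_0$ be any integer point of $P$. Let $X$ be the box $\lfloor x^*\rfloor\le x\le\lceil x^*\rceil$, and let $v$ be an optimal vertex of $P\cap X$. Then $wv=wx^*$. For each $j$ with $v_j$ integer, add to $P$ one of the inequalities $x_j\ge v_j$ and $x_j\le v_j$ that $z_0$ satisfies.

The resulting polyhedron contains $z_0$ and has $v$ as an optimal vertex. Lemma 4.1 gives an integer point $z\in P$ with $wz\le wz_0$ and $\|z-v\|_\infty\le\frac12$. Since $X$ has integer bounds, $z\in X$. Thus the best integer point of $P\cap X$ is optimal in $P$.

(iii) If $P$ is nonempty, compute an optimal vertex $v$. Apply Theorem 3.1 to $P\cap\{\lfloor v\rfloor\le x\le\lceil v\rceil\}$. By (ii), this finds an integer point $z$ whenever $P$ has one. Since $v$ is nonnegative and half-integral, $z\le\lceil v\rceil\le2v$. ∎

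## 6. Properties of matrices with a finite gap

In this section $A$ contains $I$ and has primitive rows. We derive (N) from the following property.

> **(S)** If an $A$-polyhedron contains an integer point, and also a point whose $j$-th component is an integer $t$, then it contains an integer point with $x_j=t$.

**Lemma 6.1.** *If $\gamma(A)<\infty$, or if $A$ is persistent, then* (S) *holds.*

*Proof:* Let $z\in P$ be integer and let $p\in P$ have $p_j=t$. Replacing $P$ by $-P$ if necessary, assume that $z_j\ge t$. Add the bound $x_j\ge t$, and add integer lower bounds on the other variables that both $z$ and $p$ satisfy. Translate so that all these bounds become 0.

For the objective $x_j$, the point $p$ is now a fractional optimum of value 0. Either hypothesis gives an integer solution with $x_j=0$. ∎

**Lemma 6.2.** *Suppose that* (S) *holds.*

(i) *All line generators, and all rows of $A$, have entries $0,\pm1$.*

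(ii) *Let $a_1,a_2$ be independent on a plane $V$, and suppose that $V\cap\{x_j=0\}$ is a line with generator $h$. Then $|a_1h|\le1$ or $|a_2h|\le1$.*

(iii) *$A$ satisfies* (D) *and* (T1).

*Proof:* (i) A line is an $A$-polyhedron containing the origin. If its generator $g$ has $g_j\ne0$, then by (S) the line has an integer point with $x_j=1$. Hence $g_j=\pm1$.

Suppose that a row $a$ is nonzero in positions $i$ and $j$. The line on which $a$ and all other variables vanish has a generator with entries $\pm1$ in these positions. So the two entries of $a$ have the same absolute value. As $a$ is primitive, all its nonzero entries are $\pm1$.

(ii) Otherwise choose signs so that $a_1h\ge2$ and $a_2h\le-2$, and let
$$P=\{x\in V\mid a_1x\ge1,\ \ a_2x\ge a_2h+1\}.$$
This is a translate of a two-dimensional cone in $V$, so it contains an integer point. It also contains $h/2$. But all its points with $x_j=0$ have the form $sh$ with $0<s<1$, and none of these is integer. This contradicts (S).

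(iii) Suppose that the two lines in (D) both have $j$ in their support. Then $V\cap\{x_j=0\}$ is a third line. At its generator both $a_1$ and $a_2$ are even and nonzero, contrary to (ii). So (D) holds.

Suppose that (T1) fails. Choose a row $a_1$ and a line generator $g_1$ with $a_1g_1\ge3$, such that the support $J$ of $g_1$ is as small as possible. Let $k=|J|$, and let $U$ be the flat of vectors supported in $J$. Choose rows $a_2,\dots,a_k$ that cut out the line of $g_1$ in $U$. Then $a_1,\dots,a_k$ are independent on $U$. Let $g_i$ generate the line in $U$ on which all $a_l$ with $l\ne i$ vanish, with its sign chosen so that $m_i=a_ig_i>0$.

We claim that $m_i\le2$ for $i\ge2$. If $m_i\ge3$, then by minimality $g_i$ has support $J$. By (i), $g_1$ and $g_i$ are then linearly independent vectors with entries $\pm1$ throughout $J$. Hence $h=\frac12(g_1-g_i)$ is a nonzero vector with entries $0,\pm1$, and $h_j=0$ for some $j\in J$. It generates the line $x_j=0$ in the plane spanned by $g_1,g_i$. Now $|a_1h|=m_1/2>1$ and $|a_ih|=m_i/2>1$, contrary to (ii). This proves the claim.

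By (i), there is $j\in J$ with $a_1e_j=\pm1$. In the identity
$$e_j=\sum_{i=1}^k\frac{a_ie_j}{m_i}\,g_i ,$$
all terms with $i\ge2$ are half-integral. Therefore $g_1/m_1$ is half-integral, which is impossible for $m_1\ge3$. ∎

It remains to pass from lines and planes to determinants. The classes of rows in the next proof are analogous to the "te-laces" of Chervet, Grappe and Vallée [4], but their decomposition theorem is not used.

**Lemma 6.3.** *Property* (S) *implies* (N).

*Proof:* Let $R$ be a set of linearly independent rows, forming a matrix $A_R$. A *column basis* of $R$ is a set $K$ of columns on which $A_R$ restricts to a nonsingular square matrix $B$.

*Step 1: equal minors.* If two column bases differ in one column, then their union supports exactly one line in the kernel of $A_R$. By Cramer's rule and Lemma 6.2(i), their determinants have the same absolute value. Any two column bases are joined by such exchanges. So all nonzero maximal minors have the same absolute value $\delta$.

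The index in $\mathbb Z^R$ of the lattice $\Lambda=A_R\mathbb Z^n$ is the greatest common divisor of the maximal minors, that is, $\delta$. Hence every column basis generates $\Lambda$.

*Step 2: classes of rows.* Fix a column basis $K$. For $r\in R$, let $h_r$ be the column of $B^{-1}$ belonging to $r$, extended by zeros outside $K$. It spans a line, so it is half-integral by (T1). Thus $2e_r\in\Lambda$. Let $H$ be the set of rows $r$ with $e_r\notin\Lambda$, and divide $H$ into *classes* according to the coset $e_r+\Lambda$. The classes do not depend on $K$. We claim that, for every $K$,

$$h_r \text{ and } h_s \text{ have disjoint supports if } r \text{ and } s \text{ lie in different classes.}\tag{$*$}$$

Indeed, $h_r$ and $h_s$ span a plane. Suppose that $\alpha h_r+\beta h_s$ is integer. Then $\alpha$ and $\beta$, being the values of the rows $r$ and $s$ at this point, are integers, and $\alpha e_r+\beta e_s\in\Lambda$. This forces $\alpha$ and $\beta$ to be even. So both rows are even on the plane, and (D) gives $(*)$.

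If there is at most one class, then $\delta\le2$. We therefore assume that $R$ is nonseparable and has at least two classes, and derive a contradiction.

*Step 3: different classes use different columns.* Since $e_r\in\Lambda$ for $r\notin H$, we have $\Lambda=A_H\mathbb Z^n\times\mathbb Z^{R\setminus H}$. So the row set $H$ has the same classes as $R$.

Apply $(*)$ to $H$. For every column basis of $H$, the matrix $B^{-1}$ is block diagonal with respect to the classes, and hence so is $B$. Every nonzero column of $A_H$ lies in some column basis of $H$. Therefore no column is nonzero in two different classes. It follows that
$$\Lambda=\prod_{\text{classes }D}A_D\mathbb Z^n\ \times\ \mathbb Z^{R\setminus H}.\tag{$**$}$$

*Step 4: joining two classes.* Call two rows adjacent if their supports meet. Since $R$ is nonseparable, there is a path between rows of different classes. Take a shortest one. Let $D_1,D_2$ be the classes of its ends, and let $p_1,\dots,p_t$ be its interior rows. By Step 3, $t\ge1$. By minimality no $p_i$ lies in $H$, and in the sequence
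$$D_1,\ p_1,\ \dots,\ p_t,\ D_2$$
only consecutive members have intersecting supports. Let $R'$ consist of all these rows. By $(**)$, $D_1$ and $D_2$ are also different classes of $R'$.

Choose columns $j_0,\dots,j_t$, one in each of the consecutive intersections. Choose column bases $K_1\ni j_0$ of $D_1$ and $K_2\ni j_t$ of $D_2$. Within $R'$, these columns have the following pattern.

- A column of $K_1$ is zero outside $D_1\cup\{p_1\}$.
- A column of $K_2$ is zero outside $D_2\cup\{p_t\}$.
- For $0<i<t$, the column $j_i$ is nonzero exactly in $p_i$ and $p_{i+1}$.

Hence $K_0=K_1\cup K_2\cup\{j_1,\dots,j_{t-1}\}$ consists of $|R'|-1$ linearly independent columns of $A_{R'}$. Add a column $u$ to obtain a column basis of $R'$. Let $\lambda$ be the row of the corresponding inverse that belongs to $u$, so that $\lambda_r=(h_r)_u$ for $r\in R'$. The vector $\lambda$ is nonzero and orthogonal to every column in $K_0$.

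The columns $j_1,\dots,j_{t-1}$ show that the numbers $\lambda_{p_i}$ are all zero or all nonzero. If they were all zero, then $K_1$ and $K_2$ would force $\lambda=0$. So they are all nonzero. The columns $j_0$ and $j_t$ then give rows $r\in D_1$ and $s\in D_2$ with $\lambda_r\ne0$ and $\lambda_s\ne0$. Thus $u$ lies in the supports of both $h_r$ and $h_s$, contradicting $(*)$ for $R'$. ∎

**Theorem 6.4.** *Let $A$ be an integer matrix that contains $I$ and has primitive rows. The following are equivalent.*

(i) *$\gamma(A)<\infty$.*

(ii) *$\gamma(A)\le2$.*

(iii) *$A$ is persistent.*

(iv) *All vertices of $A$-polyhedra are half-integral, and every optimum of the relaxation of a feasible* (IP) *can be turned into an optimum of* (IP) *by rounding each fractional component up or down.*

(v) *$A$ satisfies* (N).

*Moreover, $\gamma(A)=1$ if $A$ is totally unimodular, $\gamma(A)=2$ if $A$ satisfies* (N) *and is not totally unimodular, and $\gamma(A)=\infty$ otherwise.*

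*Proof:* By Lemmas 6.1 and 6.3, each of (i) and (iii) implies (v). By Theorem 5.2, (v) implies (ii) and (iv). Clearly (ii) implies (i), and (iv) implies (iii).

A totally unimodular matrix has gap 1 by [10]. Suppose that $A$ satisfies (N) and is not totally unimodular. Since $A$ contains $I$, some nonsingular $n\times n$ submatrix has a nonintegral inverse. So there are a row $a$ and a line generator $g$ with $ag=2$. The entries of $g$ are $0,\pm1$. Negating $a$ and $g$ if necessary, assume that $g_j=1$ for some $j$.

Let $q$ have $q_j=0$ and all other entries 1. The segment $\{q+sg\mid 1\le2s\le2\}$ is an $A$-polyhedron in $\mathbb R^n_+$. On it the minimum of $x_j$ is $\frac12$ over the reals and 1 over the integers. Hence $\gamma(A)=2$. ∎

The following construction gives matrices with (N) that combine arbitrary totally unimodular systems with generalized 2-SAT. Take a generalized 2-SAT matrix in variables $y_1,\dots,y_p$. For each $i$, take a totally unimodular matrix $T_i$ in its own variables $x^i$, and a nonzero row $t_i$ of $T_i$. Let $A$ consist of $I$, the rows of all the $T_i$, and the generalized 2-SAT rows with $t_ix^i$ substituted for $y_i$.

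We verify (S). The constraints coming from $T_i$ and $I$ confine $y_i$ to an interval with integer or infinite ends. Every integer in this interval is attained by an integer $x^i$. Both facts remain true after one variable is fixed to an integer. Given an integer-feasible system and a solution with $x_j=t$, round its vector $y$ to an integer solution of the projected system. This is possible by [12], applied with $w=0$. The rounded values stay in the intervals obtained by fixing $x_j=t$, so they lift to an integer solution with $x_j=t$.

## 7. Optimizing above the linear programming bound

Branching on a half-integral relaxation is a known way to obtain running times that are exponential only in the excess over the bound. See Cygan, Pilipczuk, Pilipczuk and Wojtaszczyk [7] and Iwata, Wahlström and Yoshida [11]. Those algorithms use persistency to ensure that each branching raises the bound. Tame matrices need not be persistent, and the following lemma serves instead. The *integer value* of an infeasible program is $\infty$.

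**Lemma 7.1.** *Let $A$ be tame and contain $I$. Suppose that the relaxation of* (IP) *over $P$ has an optimal vertex. In polynomial time one can delete some constraints and add some equations $x_j=0$, so that the relaxation has a unique optimum and neither the fractional nor the integer value changes.*

*Proof:* Let $F$ be the optimal face, $v$ a vertex of $F$, and $p$ a rational point in the relative interior of $F$. Let $P_1\supseteq P$ be defined by the constraints that are tight on all of $F$. Since $P_1$ and $P$ coincide near $p$, they have the same fractional value. For the same reason, the optimal face of $P_1$ is the affine hull $p+V$ of $F$, where $V$ is a flat.

Let $z_0$ be an integer point of $P_1$. Let $g$ be a positive multiple of $p-v$ that is integer. Adding $g$ changes neither the objective nor the rows defining $P_1$. It strictly increases the slack of every other constraint tight at $v$. So $z_0+Ng\in C(v)$ for a large integer $N$. By Lemma 4.1, $P$ has an integer point of cost at most $wz_0$. Thus the integer values agree.

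Both $P_1$ and the objective are invariant under translation by $V$. If $V\ne\{0\}$, take a primitive integer vector in $V$ and an index $j$ at which it is odd. By Lemma 2.1(i), $x_j$ takes every integer value on $V\cap\mathbb Z^n$. Adding the equation $x_j=0$ therefore changes neither value, and it lowers the dimension of $V$. Repeat until $V=\{0\}$. ∎

**Theorem 7.2.** *Let $A$ be tame and contain $I$, and suppose that the relaxation of* (IP) *has an optimal vertex, of value $\mu$. Given an integer $k\ge0$, one can either find an optimum of* (IP) *or establish that its integer value exceeds $\mu+k$, in time $4^k(k+L)^{O(1)}$, where $L$ is the input length.*

*Proof:* We first decide whether the integer value is at most a given $\tau\le\mu+k$. If the relaxation is infeasible or its value exceeds $\tau$, the answer is no. Otherwise apply Lemma 7.1, and let $v$ be the unique optimum. If $v$ is integer, the answer is yes. If some $v_j$ is fractional, recurse on the two programs obtained by adding $x_j\le\lfloor v_j\rfloor$ and $x_j\ge\lceil v_j\rceil$.

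In both branches the fractional value strictly increases. By Lemma 2.1(ii) and the integrality of $w$, it increases by at least $\frac12$. The recursion therefore has depth at most $2k+1$, and has $O(4^k)$ nodes. By (T1) applied to the rows of $I$, the inverse of every nonsingular $n\times n$ submatrix has entries at most 2 in absolute value. So the right-hand sides grow by $O(\log n)$ bits per level.

Trying the at most $k+1$ integers $\tau$ in $[\mu,\mu+k]$ either determines the integer value or shows that it exceeds $\mu+k$. In the first case, Theorem 4.2(iv) gives an optimum within distance 1, in every component, of an optimal vertex of the original relaxation. Impose these bounds and fix the variables one at a time, using at most three tests for each. Added constraints do not lower the fractional value, so each test obeys the same time bound. ∎

For generalized 2-SAT with nonnegative variables and unit costs, the smaller base $2.3146$ is known [12]. Theorem 7.2 does not improve that special case.

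**Notes.** Theorem 6.4 needs both primitive rows and two-sided constraints. The single inequality $qx\ge1$ has ratio $q$. Covering constraints $x_i+x_j+x_l\ge1$, used only in this direction and with $x\ge0$, have ratios at most 3 and arbitrarily close to 3.

Condition (T2) cannot be omitted from the algorithmic claim of Theorem 3.1 unless P = NP. Conforti, Di Summa, Eisenbrand and Wolsey [5] show that mixed-integer feasibility is NP-complete for totally unimodular matrices with half-integral right-hand sides. Doubling the constraints and the continuous variables gives an equivalent pure integer system. Its matrix is a totally unimodular matrix with some columns doubled, and together with $I$ it satisfies (T1).

Two questions are left open. The first is whether (N), or tameness, can be recognized in polynomial time; the algorithms above assume that the input has the relevant property. The second is whether the determinant bound of [9] alone permits a 2-approximation. By Theorem 6.4, such an algorithm would need a lower bound stronger than the linear programming relaxation.
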